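# Can Width Replace the Skip Connection? Bad Local Minima at Every Width for the Orthonormal ReLU Teacher

Claude

*Autonomous unpublished manuscript*

## Abstract

Large width and skip connections are two standard explanations of why neural networks avoid bad local minima. The usual test case for width is a two-layer ReLU student learning $k$ orthonormal teacher neurons from Gaussian inputs. Bad local minima exist there at width $k$, but experiments and partial results have suggested that a few more neurons remove them all. We prove that no number of neurons does. For every sufficiently large $k$ and **every** width $m\ge k$, the population loss has a local minimum of value $\frac12-\frac1\pi+O(k^{-1/2})$, although its global minimum is zero. The result extends to nearly all unit-norm teachers in high dimension. A linear skip connection destroys these minima: from each of them, a path reaches zero loss while staying strictly below its starting value. With any fixed weight decay on the skip connection, bad minima return for large $k$.

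## 1 Introduction

Neural networks are trained by local search on a non-convex loss, and it is still unclear which features of an architecture make this work. Two changes reliably help in practice: adding neurons, and adding skip connections [9]. Both are often said to improve the loss landscape.

One way to make this precise is through sub-level sets. Freeman and Bruna [7] bounded the barriers of a two-layer ReLU network by a quantity that vanishes as the width grows. Wang, Shen, Zhao and Zhang [18] pursued the same kind of bound for networks with a residual block. Such bounds leave open whether the bad minima ever disappear. They also do not separate the effect of the skip connection from that of the width. This leads to two questions:

1. Does enough width remove all bad local minima, at least for the best-conditioned teachers?
2. If it does not, can a skip connection remove the minima that survive?

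The benchmark for the first question is the model of Safran and Shamir [14]. Let $x\sim N(0,I_n)$, $\sigma(t)=\max(t,0)$, and

$$y_0(x)=\sum_{j=1}^k\sigma(e_j\cdot x),\qquad f_W(x)=\sum_{i=1}^m\sigma(w_i\cdot x),$$

where $e_1,\dots,e_k$ are coordinate vectors. We compare the losses without and with a skip connection:

$$F(W)=\tfrac12\mathbb E\,(f_W-y_0)^2,\qquad F_{\rm skip}(W,\beta)=\tfrac12\mathbb E\,(f_W+\beta\cdot x-y_0)^2. \tag{1}$$

Safran and Shamir certified bad local minima of $F$ for $6\le m=k\le20$ and for some cases with $m=k+1$. Their experiments found none with $m\ge k+2$. Later work showed how added neurons turn known minima into saddles [2, 15]. This evidence points to a positive answer to the first question. We show that the answer is negative.

**Theorem 1** (informal). *For every sufficiently large $k$ and all $n,m\ge k$, the loss $F$ has a local minimum of value $\frac12-\frac1\pi+O(k^{-1/2})$, while $\min F=0$. Such minima survive perturbations of the teacher whose size does not depend on $m$. With a skip connection, each minimum we construct for $F$ is joined to zero loss by a path that stays strictly below its starting value.*

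The construction starts from a known minimum at width $k$ [1], in which the students point almost opposite to their teachers. To reproduce the linear part of the teacher, they all tilt in a common direction $z$. The remaining linear error pulls every other neuron towards $z$ as well.

We then give about $k^{1/4}$ teachers two students each, with opposite orientations. The pull separates the kinks of the two students, and the resulting error creates a potential well around each of them. We show that these wells hold any number of additional neurons. A skip connection absorbs the linear error, so the mechanism disappears.

## 2 Related Work

For the orthonormal teacher, Arjevani and Field [1] constructed families of bad minima at $m=k$ for large $k$, including families whose loss tends to $\frac12-\frac1\pi$. The case $m=k$ of Theorem 1, and the reflected configuration we start from, are theirs. They later proved that adding neurons annihilates certain symmetric families [2]. Safran, Yehudai and Shamir [15] showed, under a norm condition, that a bad minimum has some neuron whose splitting produces a saddle. Huang, Loureiro and Sarao Mannelli [10] organize the minima by their number of anti-aligned neurons. These results concern particular families or particular splittings, and do not decide whether a wide network has other minima. Mean-field convergence results [3] assume an initialization that covers all directions, so they do not decide this either.

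Bad landscapes at large width are known for specially designed problems [11, 17]. The closest result is due to Zimmermann, Grillo, Balakin and Loho [21]. With a computer-assisted proof, they exhibit a teacher with three neurons in the plane that has bad minima at every width $m\ge3$. They also prove that, for planar positive teachers, a linear skip removes all bad minima with non-negative output weights once the student is as wide as the teacher. Our theorem applies to the standard orthonormal teacher and to typical high-dimensional teachers, and its proof is analytic. Like theirs, it uses duplication of neurons, which goes back to Fukumizu and Amari [8].

For general data, local minima of certain residual networks are no worse than the best linear predictor [12, 16, 19]. The observation that a linear skip turns ReLU regression into absolute-value regression appears in Zhou, Ge and Jin [20]. We use this decomposition throughout.

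## 3 Preliminaries: The Depth of Local Minima and the Two Parts of the Loss

A local minimum $W$ is *bad* if it is not global. Its *depth* is the infimum of $\max_tF(W(t))-F(W)$ over continuous paths from $W$ to a point of smaller loss. If the depth is positive, the sub-level sets just above $F(W)$ are disconnected.

Put $\gamma=\frac\pi2-1$, and note that $\gamma>\frac12$. For functions of $x$ we use the inner product $\langle f,g\rangle=\frac\pi2\mathbb E[fg]$ and its norm $\|\cdot\|$. Define

$$R(x)=\sum_i|w_i\cdot x|-\sum_{j\le k}|x_j|,\qquad \ell=\sum_iw_i-\sum_{j\le k}e_j .$$

Then $f_W-y_0=\frac12(R+\ell\cdot x)$. Even and odd functions are orthogonal, so

$$2\pi F=\tfrac12\|R\|^2+\tfrac\pi4|\ell|^2,\qquad 2\pi F_{\rm skip}=\tfrac12\|R\|^2+\tfrac\pi4|\ell+2\beta|^2. \tag{2}$$

Let $u,u'$ be unit vectors, $t=u\cdot u'$ and $d=|u-u'|$. The arc-cosine formula [4] gives

$$\langle|u\cdot x|,|u'\cdot x|\rangle=K(t):=\sqrt{1-t^2}+t\arcsin t .$$

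Set $\tilde K(t)=K(t)-1-t^2/2$. Expanding at $t=0$, and using $K(\cos\theta)=\frac\pi2\cos\theta+\sin\theta-\theta\cos\theta$, we get

$$\tilde K(t)=O(t^4),\qquad K(t)=\tfrac\pi2t+\tfrac13d^3+O(d^4),\qquad \tilde K(t)=\gamma t-\tfrac12+\tfrac13d^3+O(d^4). \tag{3}$$

Write $R=\sum_\alpha c_\alpha|u_\alpha\cdot x|$ as a sum of *atoms* with $|u_\alpha|=1$. A non-zero student has weight $c_\alpha=|w_i|$, and a teacher has weight $-1$. With

$$\mu=\sum_\alpha c_\alpha,\qquad \Lambda=\sum_\alpha c_\alpha u_\alpha u_\alpha^T,$$

we have

$$\|R\|^2=\mu^2+\tfrac12\|\Lambda\|_F^2+\sum_{\alpha,\alpha'}c_\alpha c_{\alpha'}\tilde K(u_\alpha\cdot u_{\alpha'}). \tag{4}$$

The *potential* $\phi(w)=\langle R,|w\cdot x|\rangle$ is even and homogeneous of degree one. The gradient of $\frac12\|R\|^2$ with respect to $w_i\neq0$ is $\nabla\phi(w_i)$. An atom of unit weight at $u'$ contributes to $\nabla\phi(u)$ the vector

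$$\sqrt{1-t^2}\,u+\arcsin(t)\,u'\;=\;u+tu'+O(t^2)\;=\;\tfrac\pi2u'+d\,(u-u')+O(d^3). \tag{5}$$

Let $\Pi=I-uu^T$. If $|t|\le\frac12$, the same atom contributes to $\nabla^2\phi(u)$ the matrix

$$\Pi\Big(\sqrt{1-t^2}\,I+\frac{u'u'^T}{\sqrt{1-t^2}}\Big)\Pi=\Pi(I+u'u'^T)\Pi+O(t^2). \tag{6}$$

Matrix errors are in operator norm unless stated otherwise.

## 4 Warm up: One Teacher Neuron

We first solve the problem that will describe the students near a single teacher, after rescaling. Fix a unit vector $z$ in a Euclidean space and write $p_z=p\cdot z$. A *cluster* $\rho$ is a finite family of weights $b_i\ge0$, orientations $s_i=\pm1$ and positions $p_i$. It is *centered* if $\sum b_i=1$ and $\sum b_ip_i=0$.

For a parameter $\chi\in[0,1]$, define $q>0$ and $\lambda$ by

$$q^2+\chi q^3=2\gamma,\qquad\lambda=\chi q^2.$$

Then $q^2+\lambda q=2\gamma$ and $0.7<q<1.1$. Let

$$Q(\rho)=\tfrac16\sum_{i,l}b_ib_l|p_i-p_l|^3-\tfrac13\sum_ib_i|p_i|^3,$$

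$$J(\rho)=Q(\rho)+\sum_ib_i\Big(\tfrac\lambda2p_{i,z}^2-2\gamma s_ip_{i,z}\Big),$$

$$\Psi_\rho(p)=\tfrac13\sum_ib_i|p-p_i|^3-\tfrac13|p|^3 .$$

Let $\rho^*$ have weight $\frac12$ at each of $(s,p)=\pm(1,qz)$, and put $J^*=J(\rho^*)$. Finally, define

$$\begin{aligned}\Phi(s,p)&=\Psi_{\rho^*}(p)-q^2sp_z+\tfrac\lambda2(sp_z-q)^2\\&=\Psi_{\rho^*}(p)+\tfrac\lambda2p_z^2-2\gamma sp_z+\tfrac\lambda2q^2.\end{aligned} \tag{7}$$

**Theorem 2.**

*(a) $\Phi\ge0$ and $\Phi(s,sqz)=0$. Every zero satisfies $p\in\mathbb Rz$ and $sp_z\ge q$. If $\chi>0$, the only zeros are $p=sqz$.*

*(b) Every centered cluster satisfies $J(\rho)\ge J^*$.*

*(c) Consider a sequence of clusters with $|p_i|\le2$, in which $\chi$, the dimension and the number of points may vary. If $\sum b_i\to1$, $|\sum b_ip_i|\to0$ and $J(\rho)\le J^*+o(1)$, then*

$$\sum_ib_i|p_i-s_iqz|\to0,\qquad\sum_ib_is_i\to0 .$$

*Proof.* (a) With $y=p+tz$, the second derivative of $\frac13|p+tz|^3$ in $t$ is $|y|+y_z^2/|y|$. This is at least $2|y_z|$, with equality only for $y\in\mathbb Rz$. Taylor's formula gives

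$$\Psi_{\rho^*}(p)\ge\int_{-q}^q(q-|t|)\,|p_z+t|\,dt\ge q^2sp_z .$$

Both inequalities are equalities exactly when $p\in\mathbb Rz$ and $sp_z\ge q$. Now use the first line of (7).

(b) Let $\eta$ be the distribution of positions of $\rho$ minus that of $\rho^*$. It has zero mass and zero mean. Expanding the quadratic form $Q$ gives

$$J(\rho)-J^*=\tfrac16\iint|p-p'|^3\,d\eta\,d\eta+\sum_ib_i\Phi(s_i,p_i). \tag{8}$$

The first term is non-negative, a classical fact from spline theory [6]. Indeed, on the line $|p|^3/12$ is a fundamental solution of $d^4/dp^4$, so

$$\iint|p-p'|^3\,d\eta\,d\eta=12\int_{\mathbb R}\Big(\int(p-\xi)_+\,d\eta(p)\Big)^2d\xi, \tag{9}$$

which vanishes only if $\eta=0$. In higher dimension, average (9) over one-dimensional projections. The second term of (8) is non-negative by (a).

(c) Normalizing and translating the clusters changes all the quantities by $o(1)$. So we may assume that they are centered, with $|p_i|\le3$. Both terms in (8) then tend to zero.

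Pass to a subsequence along which $\chi$ and the distribution of $(s,p_z,|p-p_zz|)$ converge. The function $\Phi$ depends only on these variables, and does so continuously. By (a), the limit is supported on $p\in\mathbb Rz$, $sp_z\ge q$. Hence projecting the positions onto $\mathbb Rz$ changes the first term of (8) by $o(1)$. By (9), the limiting law of $p_z$ is uniform on $\{\pm q\}$. The condition $sp_z\ge q$ then forces $p=sqz$. Every subsequential limit is therefore $\rho^*$, which proves the claim. ∎

## 5 Main Results

### 5.1 Assumptions and Preliminary Lemmas

To cover perturbed teachers and weight decay together, we study a slightly more general function.

**Assumption 1.** *We have $n,m\ge k$ and*

$$\mathcal E(W)=\tfrac12\|R\|^2+\tfrac\nu2|\ell|^2+Z(W),\qquad Z(W)=\mathbb E[\zeta\,(f_W-y_0)],$$

*where $\nu>0$ is fixed and $\zeta=\zeta(x)$ satisfies $(\mathbb E\zeta^2)^{1/2}\le2\pi/k$.*

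The case $\nu=\pi/2$, $\zeta=0$ is $\mathcal E=2\pi F$. Put $\delta=k^{-1/4}$. By Cauchy–Schwarz,

$$|Z|=O\big(\delta^4(\|R\|+|\ell|)\big),\qquad|\nabla_{w_i}Z|=O(\delta^4)\quad(w_i\ne0). \tag{10}$$

From now on $k$ is large. **All $O$ and $o$ terms refer to $k\to\infty$ and are uniform in $m$, $n$ and $\zeta$.** They may depend on $\nu$.

**The trapping region.** Let

$$r=\min(m-k,\lfloor1/\delta\rfloor),\quad N=k-r,\quad A=\{1,\dots,N\},\quad B=\{N+1,\dots,k\}.$$

Then $N^{-1/2}=\delta^2(1+O(\delta^3))$. We use Section 4 with

$$z=N^{-1/2}\sum_{a\in A}e_a,\qquad\chi=r\delta .$$

Divide the students into groups $G_1,\dots,G_k$ and fix a sign $s_i$ for each student. For $a\in A$, the group $G_a$ has one student, with sign $-1$. The remaining students are distributed over the groups $G_j$, $j\in B$, so that each of these contains both signs. Define

$$v_j=\sum_{i\in G_j}s_iw_i,\qquad v_j^0=e_j-2(z\cdot e_j)z,\qquad\Delta_j=v_j-v_j^0,\qquad|\Delta|^2=\sum_{j\le k}|\Delta_j|^2 .$$

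The vectors $v_j^0$ are orthonormal. Let $\mathcal R$ be the compact set of all $W$ such that $|\Delta|\le\delta$ and, for $j\in B$ and $i\in G_j$,

$$w_i=s_ib_i(e_j+\delta p_i),\qquad b_i\ge0,\quad p_i\perp e_j,\quad|p_i|\le2 .$$

These data form a cluster $\rho_j$.

We represent a non-zero student by the atom $u_\alpha=s_iw_i/|w_i|$, and we count teacher $j$ as an atom of group $j$. Let $R_j,\phi_j,\mu_j,\Lambda_j$ be the contributions of group $j$ to $R,\phi,\mu,\Lambda$.

On $\mathcal R$, each group has $\sum|c_\alpha|\le3$, and $|\mu_a|\le|\Delta_a|$ for $a\in A$. For $j\in B$, write $\Delta_j^\perp$ for the component of $\Delta_j$ orthogonal to $e_j$. Then

$$\begin{gathered}\sum_{G_j}b_i=1+\Delta_j\cdot e_j,\qquad\delta\sum_{G_j}b_ip_i=\Delta_j^\perp,\\ \mu_j=\Delta_j\cdot e_j+O(\delta^2),\qquad\Lambda_j=e_j\Delta_j^T+\Delta_j^\perp e_j^T+O(\delta^2),\end{gathered} \tag{11}$$

with the last error in Frobenius norm. Since $\sum_Av_a^0=-\sum_Ae_a$, we also have

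$$\ell=-\sum_{a\in A}\Delta_a+\sum_{j\in B}\Big(\sum_{i\in G_j}w_i-e_j\Big). \tag{12}$$

Finally, the students in $A$ contribute $YY^T$ to $\Lambda$, where $Y$ has columns $v_a/|v_a|^{1/2}$ and bounded operator norm. Therefore, on $\mathcal R$,

$$(v_a)_{a\in A}\mapsto\Lambda\ \text{ is }O(1)\text{-Lipschitz in Frobenius norm.} \tag{13}$$

**Lemma 3.** *Let $E_0=2\gamma-\frac83N^{-1/2}-\frac14\lambda^2\delta^2$. For $W\in\mathcal R$,*

$$\begin{aligned}\tfrac12\|R\|^2={}&E_0+\tfrac12\mu^2+\tfrac14\|\Lambda-\lambda\delta zz^T\|_F^2+\tfrac\gamma2|\Delta|^2-\tfrac14\sum_j\mu_j^2\\&+\frac{2\gamma}{\sqrt N}\,\ell\cdot z+\delta^3\sum_{j\in B}J(\rho_j)+O\big(\delta^3(1+|\ell|)\big).\end{aligned}$$

*Proof.* We evaluate the double sum in (4).

*Different groups.* For an atom of group $j$, write $u_\alpha=u_\alpha^0+d_\alpha$, where $u_\alpha^0=v_j^0$ for a student and $u_\alpha^0=e_j$ for the teacher. Then $|d_\alpha|\le2\delta$ and

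$$\sum_\alpha|c_\alpha||d_\alpha|^2=O(|\Delta|^2+r\delta^2)=O(\delta).$$

The matrix $\sum|c_\alpha|u_\alpha^0u_\alpha^{0T}$ has bounded operator norm, and hence so does $\sum|c_\alpha|u_\alpha u_\alpha^T$.

We have $u_\alpha\cdot u_{\alpha'}=u_\alpha^0\cdot u_{\alpha'}^0+t'$ with $t'=d_\alpha\cdot u_{\alpha'}+u_\alpha^0\cdot d_{\alpha'}$. The bounds above give $t'=O(\delta)$ and $\sum|c_\alpha c_{\alpha'}|\,t'^2=O(\delta)$. For different groups, $|u_\alpha^0\cdot u_{\alpha'}^0|\le2/N$. By (3), these pairs contribute $O(k^2N^{-4}+\delta^3)=O(\delta^3)$.

*The same group.* By (3), group $j$ contributes

$$\gamma|v_j-e_j|^2-\tfrac12\mu_j^2+\tfrac13\sum c_\alpha c_{\alpha'}|u_\alpha-u_{\alpha'}|^3+O\big(\max|u_\alpha-u_{\alpha'}|^4\big).$$

For $a\in A$, the two atoms are at distance $2N^{-1/2}+O(|\Delta_a|)$. Summed over $A$, the last two terms equal

$$-\tfrac{16}3N^{-1/2}+O\Big(N^{-1}+\sum_a\big(N^{-1}|\Delta_a|+|\Delta_a|^3\big)\Big)=-\tfrac{16}3N^{-1/2}+O(\delta^3).$$

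For $j\in B$, a student has $u_\alpha=e_j+\delta p_i+O(\delta^2)$ and $c_\alpha=b_i(1+O(\delta^2))$. The last two terms then equal $2\delta^3Q(\rho_j)+O(\delta^4)$. There are at most $1/\delta$ such groups.

*The terms along $z$.* Let

$$D=N^{-1/2}\sum_A\Delta_a\cdot z,\qquad S_1=\sum b_is_ip_{i,z},\qquad S_2=\sum b_ip_{i,z}^2,$$

where the last two sums run over all groups in $B$. By the definition of $v_j^0$ and by (12),

$$\sum_j|v_j-e_j|^2=4-4D+|\Delta|^2,\qquad D=\delta^3S_1-N^{-1/2}\ell\cdot z+O(\delta^5).$$

Since $v_a\cdot z=-N^{-1/2}+\Delta_a\cdot z$, we have $\sum_A(v_a\cdot z)^2/|v_a|=1-2D+O(\delta^2)$. As $S_1=O(1/\delta)$, this gives

$$z^T\Lambda z=\delta^2S_2+O\big(\delta^2(1+|\ell|)\big).$$

Substitute these expressions into (4), using

$$\|\Lambda\|_F^2=\|\Lambda-\lambda\delta zz^T\|_F^2+2\lambda\delta\,z^T\Lambda z-\lambda^2\delta^2 .$$

The terms containing $Q$, $S_1$ and $S_2$ combine to $\delta^3\sum_BJ(\rho_j)$. ∎

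Define

$$\operatorname{err}(W)=|\mu|+\|\Lambda-\lambda\delta zz^T\|_F+|\Delta|,$$

and call $W\in\mathcal R$ *regular* if $\operatorname{err}(W)\le\delta^{6/5}$. The next lemma computes the mean gradient on the neurons in $A$,

$$g(W)=\frac1N\sum_{a\in A}\nabla\phi(v_a).$$

For later use, let $W_\tau$, $-1\le\tau\le1$, be obtained from $W$ by adding $(1+\tau)N^{-1/2}z$ to every $v_a$, $a\in A$. Thus $W_{-1}=W$.

**Lemma 4.** *Let $W$ be regular. At $W_\tau$ we have $\mu=\frac12(\tau^2-1)+O(\delta)$, $\Lambda=(\tau^2-1)zz^T+O(\delta)$, and*

$$\sqrt N\,g(W_\tau)=\tau(\mu I+\Lambda)z+\gamma(\tau-1)z+O(\delta^{6/5}).$$

*In particular,*

$$g(W)=-\delta^2(2\gamma+\lambda\delta)z+o(\delta^3). \tag{14}$$

*Proof.* At $W_\tau$ we have $v_a=e_a+(\tau-1)N^{-1/2}z+\Delta_a$. The sum of the first two terms has squared norm $1+(\tau^2-1)/N$. So $\mu_a=O(N^{-1}+|\Delta_a|)$. With $u_a=v_a/|v_a|$, it follows that

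$$N^{-1/2}\sum_A|\mu_a|=O(\delta^{6/5}),\qquad N^{-1/2}\sum_Au_a=\tau z+O(\delta^{6/5}).$$

Hence $d\mu/d\tau=\tau+O(\delta)$. Also,

$$\sum_Av_av_a^T/|v_a|=\sum_Ae_ae_a^T+(\tau^2-1)zz^T+O(\delta).$$

Together with regularity at $\tau=-1$, these give the formulas for $\mu$ and $\Lambda$.

Apply the first expansion in (5) to atoms outside group $a$, and the second to atoms inside it. This gives

$$\nabla\phi(u_a)=(\mu I+\Lambda)u_a+\gamma(v_a-e_a)-\mu_au_a+O\big(|u_a-e_a|^2+T_a\big),$$

where $T_a=\sum|c_\alpha|(u_a\cdot u_\alpha)^2$ is summed over the other groups.

Let $j(\alpha)$ be the group of $\alpha$. Then $\sum_\alpha|c_\alpha||u_\alpha-e_{j(\alpha)}|^2=O(1)$. The estimate for $t'$ in Lemma 3, now with $u_\alpha^0=e_{j(\alpha)}$, gives $\sum_aT_a=O(1)$. Sum the last display over $a$ and divide by $\sqrt N$. ∎

**Lemma 5.** *Let $W$ be regular and $j\in B$. On the ball $\{p\perp e_j,\ |p|\le2\}$, up to affine functions of $p$ and with errors in the $C^1$ norm,*

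$$\delta^{-3}(\phi-\phi_j)(e_j+\delta p)=\tfrac\lambda2p_z^2+o(1),\qquad\delta^{-3}\phi_j(e_j+\delta p)=\Psi_{\rho_j}(p)+o(1).$$

*Moreover, $\frac12\|R_j\|^2=\frac\pi4|v_j-e_j|^2+\delta^3Q(\rho_j)+O(\delta^4)$.*

*Proof.* Let $u$ be the direction of $e_j+\delta p$. Every atom outside group $j$ has $t_\alpha=u\cdot u_\alpha=O(\delta)$, and $u\cdot z=O(\delta)$. By regularity and (11),

$$\mu-\mu_j=o(\delta),\qquad\Lambda-\Lambda_j=\lambda\delta zz^T+o(\delta).$$

Only teachers have negative weights. Summing over the atoms outside group $j$, we therefore get

$$\sum|c_\alpha|t_\alpha^2=u^T(\Lambda-\Lambda_j)u+2\sum_{l\le k,\ l\ne j}(u\cdot e_l)^2=o(\delta).$$

By (6) and homogeneity, $\nabla^2(\phi-\phi_j)(e_j+\delta p)=\lambda\delta zz^T+o(\delta)$. Integrating twice gives the first formula.

By the last expansion in (5),

$$\nabla\phi_j(e_j+\delta p)=\tfrac\pi2(v_j-e_j)+\delta^2\nabla\Psi_{\rho_j}(p)+O(\delta^3),$$

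which gives the second formula. The formula for $\|R_j\|^2$ follows from the expansion of $K$ in (3). ∎

### 5.2 Main Theorem

**Theorem 6.** *For each $\nu>0$ there is $k_0$ such that, for $k\ge k_0$ and under Assumption 1, there is a point $W$ with all $w_i\ne0$ satisfying*

$$\mathcal E(W)=2\gamma+O(k^{-1/2}),$$

$$\mathcal E(W')\ge\mathcal E(W)\quad\text{whenever }|w_i'-w_i|\le|w_i|/k\text{ for all }i .$$

*If $m\le k+k^{1/4}$, this local minimum has positive depth.*

*In particular, for all sufficiently large $k$ and all $n,m\ge k$, the loss $F$ has a bad local minimum of value $\frac12-\frac1\pi+O(k^{-1/2})$.*

*Proof.* Let $W$ be any minimizer of $\mathcal E$ on $\mathcal R$. We show that:

1. $W$ is regular;
2. each cluster $\rho_j$ nearly minimizes $J$;
3. no non-zero neuron, however light, is near the boundary of its cone.

**Step 1.** We construct a competitor. In each group $j\in B$, use the two neurons $\frac12(\pm e_j+\delta qz)$ and set the others to zero. Then $\rho_j=\rho^*$ and $\Delta_j=0$. For $a\in A$, take

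$$\Delta_a=\frac\omega N-\frac MN\big(e_a-N^{-1/2}z\big),\qquad\omega=\sum_{j\in B}(\delta qz-e_j),\quad M=r\big(\sqrt{1+\delta^2q^2}-1\big).$$

By (12), $\ell=0$. Since $|\omega|=O(\delta^{-1/2})$ and $M=O(\delta)$, we have $|\Delta|=O(\delta^{3/2})$. Next,

$$\mu=M+\sum_Av_a^0\cdot\Delta_a+O(|\Delta|^2)=\frac MN-\frac{z\cdot\omega}{\sqrt N}+O(\delta^3)=O(\delta^2).$$

In Frobenius norm, the groups in $A$ contribute $O(\delta^{3/2})$ to $\Lambda$, by (13). The groups in $B$ contribute

$$r\delta^2q^2zz^T+O(\sqrt r\,\delta^2)=\lambda\delta zz^T+O(\delta^{3/2}).$$

Lemma 3 and (10), applied to this competitor, give

$$\mathcal E(W)\le E_0+r\delta^3J^*+O(\delta^3). \tag{15}$$

In particular, $\|R\|$ and $|\ell|$ are $O(1)$ at $W$.

We now bound $\mathcal E(W)$ from below. By (11), normalizing and centering $\rho_j$ changes $J$ by $O(|\Delta_j|/\delta)$. Theorem 2(b) gives $J(\rho_j)\ge J^*-O(|\Delta_j|/\delta)$. Since $\sum_B|\Delta_j|\le\sqrt r\,\delta\le\delta^{1/2}$, we obtain

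$$\delta^3\sum_BJ(\rho_j)\ge r\delta^3J^*-O(\delta^{5/2}),\qquad\sum_j\mu_j^2\le|\Delta|^2+O(\delta^{5/2}).$$

Completing the square gives $\frac\nu2|\ell|^2+2\gamma N^{-1/2}\ell\cdot z\ge-O(\delta^4)$. Lemma 3 and (15) now imply

$$\tfrac12\mu^2+\tfrac14\|\Lambda-\lambda\delta zz^T\|_F^2+\big(\tfrac\gamma2-\tfrac14\big)|\Delta|^2=O(\delta^{5/2}).$$

As $\gamma>\frac12$, it follows that

$$\operatorname{err}(W)=O(\delta^{5/4}). \tag{16}$$

So $W$ is regular. The same upper and lower bounds give $\mathcal E(W)=2\gamma+O(\delta^2)$.

**Step 2.** Fix $j\in B$. We modify $W$ in two moves.

First, replace the students of group $j$ by $\frac12(\pm v_j+\delta qz)$ and zeros. This keeps $v_j$ fixed. Since $\Delta_j=o(\delta)$, the new cluster $\rho'$ has weights $\frac12+o(1)$ and positions $\pm qz+o(1)$. Hence $J(\rho')=J^*+o(1)$.

Write $[H]=H(\rho')-H(\rho_j)$ for the change of a cluster functional $H$. The first move changes $\ell$ by a vector $\xi$ with

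$$|\xi|=O(1),\qquad\xi\cdot z=\delta\Big[\sum b_is_ip_{i,z}\Big].$$

Second, add $\xi/N$ to each $v_a$, $a\in A$. By (12), this restores $\ell$.

The first move changes $\operatorname{err}$ by $O(\delta^2)$, by (11). The same holds along the second move, by (13) and because $|N^{-1}\sum_Av_a/|v_a||=O(\delta^2)$. By (16), all these configurations are regular.

The first move preserves $\sum b_i$ and $\sum b_ip_i$, so the affine part of $\phi-\phi_j$ does not contribute to the change in $\frac12\|R\|^2$. By Lemma 5, this change is

$$\delta^3\Big[Q+\tfrac\lambda2\sum b_ip_{i,z}^2\Big]+o(\delta^3).$$

Along the second move, the derivative of $\frac12\|R\|^2$ is $g\cdot\xi$. By (14), the change is

$$-2\gamma\delta^3\Big[\sum b_is_ip_{i,z}\Big]+o(\delta^3).$$

The term $Z$ changes by $O(\delta^4)$. So the two moves change $\mathcal E$ by $\delta^3([J]+o(1))$. Minimality of $W$ gives $J(\rho_j)\le J^*+o(1)$. By (11), (16) and Theorem 2(c), uniformly in $j\in B$,

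$$\sum_{G_j}b_i|p_i-s_iqz|=o(1),\qquad\sum_{G_j}b_is_i=o(1). \tag{17}$$

In particular, $\Psi_{\rho_j}=\Psi_{\rho^*}+o(1)$ in $C^1$ on the ball $|p|\le2$.

**Step 3.** The constraint $|\Delta|\le\delta$ is inactive, so $\mathcal E$ is stationary in the neurons of $A$. These neurons are $-v_a$. Averaging their stationarity equations and using (10) and (14), we get

$$\nu\ell=g(W)+O(\delta^4)=-\delta^2(2\gamma+\lambda\delta)z+o(\delta^3). \tag{18}$$

Suppose first that $m\le k+k^{1/4}$. Then each group in $B$ has exactly two students. By (17), both are non-zero and satisfy $|p_i|\le\frac32$. Thus every minimizer on $\mathcal R$ is an interior point. By compactness, the minimum over $\partial\mathcal R$ is strictly larger. A path to a smaller loss must cross $\partial\mathcal R$, so the depth is positive.

Suppose now that $m>k+k^{1/4}$. Then $\chi\ge\frac12$. Estimate (17) does not control very light neurons, so we use their stationarity. For $j\in B$, define

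$$U(s,p)=\delta^{-3}\big(\phi(e_j+\delta p)+s\,\nu\ell\cdot(e_j+\delta p)\big).$$

Since $z\perp e_j$, Lemma 5 together with (7), (17) and (18) gives

$$U(s,p)=\Phi(s,p)+L(p)+o(1)\quad\text{in }C^1, \tag{19}$$

where $L$ is affine and does not depend on $s$.

Every non-zero neuron of $G_j$ can be scaled up or down within $\mathcal R$. By (10), it therefore satisfies

$$U(s_i,p_i)=O(\delta). \tag{20}$$

By (17), some non-zero neuron of $G_j$ has $s_i=1$ and $p_i=qz+o(1)$. It lies in the interior of its cone, so it also satisfies $\nabla_pU(1,p_i)=O(\delta^2)$. Both $\Phi$ and $\nabla_p\Phi$ vanish at $(1,qz)$. Hence (19) shows that $L(p_i)$ and $\nabla L$ are $o(1)$, and so $L=o(1)$ on the whole ball.

Equations (19) and (20) now give $\Phi(s_i,p_i)=o(1)$ for **every** non-zero neuron of $G_j$. On the other hand, $\Phi$ is bounded below by a positive constant for $\frac32\le|p|\le2$ and $\frac12\le\chi\le1$. This follows from Theorem 2(a) and compactness in the variables $(\chi,p_z,|p-p_zz|)$. So every non-zero neuron has $|p_i|\le\frac32$.

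Some neurons may be zero. By (17), each group in $B$ has non-zero neurons of both signs. Divide such a neuron equally between itself and the zero neurons of the same group and sign. This changes neither $f_W$ nor the $v_j$. We obtain a minimizer on $\mathcal R$ with no zero neuron.

In both cases, a perturbation with $|w_i'-w_i|\le|w_i|/k$ changes $\Delta$ by $O(\delta^2)$ and each $p_i$ by $O(\delta^3)$. Thus $W'\in\mathcal R$, and $\mathcal E(W')\ge\mathcal E(W)$.

For the last assertion, take $\mathcal E=2\pi F$. Then $\gamma/\pi=\frac12-\frac1\pi$, while the teacher padded with zero neurons has loss zero. ∎

The skip connection removes these minima at every width.

**Theorem 7.** *Let $k$ be sufficiently large, and let $W$ be a local minimum of $F$ constructed in Theorem 6. There is a continuous path from $(W,0)$ to a zero of $F_{\rm skip}$ along which $F_{\rm skip}<F(W)$, except at the starting point.*

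*Proof.* By (18), $0<|\ell|=O(\delta^2)$. First move $\beta$ linearly from $0$ to $-\ell/2$. By (2), the loss decreases strictly. From then on keep $\beta=-\ell/2$, so that $2\pi F_{\rm skip}=\frac12\|R\|^2$. At this point $\frac12\|R\|^2=2\gamma+O(\delta^2)$.

Next follow $W_\tau$ from $\tau=-1$ to $\tau=1$. By Lemma 4,

$$\frac d{d\tau}\,\tfrac12\|R\|^2=\sqrt N\,z\cdot g(W_\tau)=(\tau-1)\Big(\tfrac32\tau(\tau+1)+\gamma\Big)+O(\delta).$$

The second factor is at least $\gamma-\frac38>0$, so the loss decreases strictly on $[-1,0]$. Integration gives

$$\tfrac12\|R\|^2=\tfrac38(\tau^2-1)^2+\tfrac\gamma2(\tau-1)^2+O(\delta).$$

On $[0,1]$ this is at most $\frac38+\frac\gamma2+O(\delta)$, which is below the starting value. At $\tau=1$ it is $O(\delta)$.

At $\tau=1$ we have $v_j=e_j+\Delta_j$ for all $j$. Move each $s_iw_i$, $i\in G_j$, linearly to $e_j/|G_j|$. Let $R_t$, $0\le t\le1$, be the residual along this segment, so that $R_1=0$. Convexity of the absolute value and the bound $|a|\ge\operatorname{sgn}(x_j)a$ give

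$$(1-t)S\le R_t\le(1-t)R_0,\qquad S(x)=\sum_j\operatorname{sgn}(x_j)\,\Delta_j\cdot x .$$

By parity and independence of the coordinates,

$$\mathbb ES^2\le2|\Delta|^2+\Big(\sum_j\Delta_j\cdot e_j\Big)^2 .$$

At $\tau=1$, (11) and Lemma 4 give $\sum_j\Delta_j\cdot e_j=\mu+O(|\Delta|^2+r\delta^2)=O(\delta)$. Hence $\|R_t\|\le\|R_0\|+\|S\|=o(1)$ along the segment. ∎

### 5.3 Discussion

The minima do not depend on fixed output weights or on the exact symmetry of the teacher, and they trap gradient flow.

**Corollary 8.** *Fix a sufficiently large $k$.*

*(a) For all $n,m\ge k$, the bad minimum of $F$ remains a bad local minimum when the output weights are trained without sign constraints.*

*(b) Let the $k$ teacher vectors be independent and uniform on the unit sphere. With probability tending to one as $n\to\infty$, the loss has a bad local minimum of value $\frac12-\frac1\pi+O(k^{-1/2})$ simultaneously for all $m\ge k$.*

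*(c) For all $n,m\ge k$, gradient flow on $F$ stays at loss at least $\frac12-\frac1\pi-O(k^{-1/2})$ from a non-empty open set of initializations.*

*(d) Let $\kappa>0$ and $k\ge k_0(\kappa)$. Then $F_{\rm skip}+\frac\kappa2|\beta|^2$ has a bad local minimum for all $n,m\ge k$.*

*Proof.* (a) For output weights $a_i$ near $1$, we have $a_i\sigma(w_i\cdot x)=\sigma(a_iw_i\cdot x)$.

(b) With probability tending to one, each teacher vector is within $k^{-2}$ of its Gram–Schmidt orthonormalization. After a rotation, the target $y$ then satisfies $(\mathbb E(y-y_0)^2)^{1/2}\le1/k$. With $\nu=\pi/2$ and $\zeta=2\pi(y_0-y)$, the loss equals $\mathcal E/2\pi+\frac12\mathbb E(y-y_0)^2$. Apply Theorem 6.

(c) Near $W$, the function $F$ is $C^1$ and subanalytic, by the formula for $K$. The Kurdyka–Łojasiewicz inequality [13] gives a ball around $W$ in which $|\nabla F|\ge c\,(F-F(W))^\theta$, for some $c>0$ and $0<\theta<1$. Take the ball small enough that $F\ge F(W)$ in it. While it stays in the ball, a trajectory starting at $W'$ has length at most $(F(W')-F(W))^{1-\theta}/(c(1-\theta))$. If $W'$ is close enough to $W$, the trajectory never leaves.

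(d) By (2), the penalized loss equals

$$\frac{\mathcal E(W)}{2\pi}+\frac{1+\kappa}2\Big|\beta+\frac\ell{2(1+\kappa)}\Big|^2,\qquad\nu=\frac{\pi\kappa}{2(1+\kappa)},\quad\zeta=0 .$$

Its global minimum is zero, and Theorem 6 applies. ∎

The position of the skip connection also matters. In the network $W_2[\sigma(W_1x)+V_1g(\theta,V_2\sigma(W_1x))]$ of Wang et al. [18], the skip does not bypass the first nonlinearity. Suppose the block $g$ is a bias-free ReLU network. Give $V_2$ positive entries and the first layer of $g$ negative entries. The block then vanishes for all nearby parameters. By Corollary 8(a), the unregularized loss of this architecture has bad local minima at every width $m\ge k$ and every depth of $g$. This is compatible with a bound on how deep those minima are.

Several limitations remain. The threshold $k_0$ is not explicit, so the theorem does not conflict with experiments at small $k$. We prove positive depth only for $m\le k+k^{1/4}$; at larger widths the minima may be non-strict, although the relative radius $1/k$ in Theorem 6 does not shrink with $m$. Corollary 8(c) gives a positive probability of failure from a Gaussian initialization, but no lower bound on it. Finally, Theorem 7 removes the minima constructed here and makes no claim about other local minima of $F_{\rm skip}$.

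## 6 Conclusion

For the orthonormal ReLU teacher with sufficiently many neurons, no student width removes all bad local minima. The surviving minima have a loss bounded away from zero uniformly in the width, and they also occur for typical high-dimensional teachers. They arise because the nonlinear neurons must also reproduce the linear part of the target. An unpenalized skip connection takes over that task and opens a path from these minima to zero loss, which added width cannot guarantee.

## References

[1] Y. Arjevani and M. Field. Analytic study of families of spurious minima in two-layer ReLU neural networks: a tale of symmetry II. NeurIPS, 2021. arXiv:2107.10370. See also [5].

[2] Y. Arjevani and M. Field. Annihilation of spurious minima in two-layer ReLU networks. NeurIPS, 2022. arXiv:2210.06088.

[3] L. Chizat and F. Bach. On the global convergence of gradient descent for over-parameterized models using optimal transport. NeurIPS, 2018.

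[4] Y. Cho and L. Saul. Kernel methods for deep learning. NeurIPS, 2009.

[5] Y. Arjevani and M. Field. Analytic characterization of the Hessian in shallow ReLU models: a tale of symmetry. NeurIPS, 2020.

[6] J. Duchon. Splines minimizing rotation-invariant semi-norms in Sobolev spaces. In *Constructive Theory of Functions of Several Variables*, Springer, 1977.

[7] C. D. Freeman and J. Bruna. Topology and geometry of half-rectified network optimization. ICLR, 2017.

[8] K. Fukumizu and S. Amari. Local minima and plateaus in hierarchical structures of multilayer perceptrons. *Neural Networks* 13, 2000.

[9] K. He, X. Zhang, S. Ren and J. Sun. Deep residual learning for image recognition. CVPR, 2016.

[10] J. Huang, B. Loureiro and S. Sarao Mannelli. Sharp description of local minima in the loss landscape of high-dimensional two-layer ReLU neural networks. arXiv:2604.09412, 2026.

[11] L. Huang, L. Pang, T. Wang and J. Lin. Local attraction to every effective width in shallow ReLU regression. arXiv:2612.36301, 2026.

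[12] K. Kawaguchi and Y. Bengio. Depth with nonlinearity creates no bad local minima in ResNets. *Neural Networks* 118, 2019.

[13] K. Kurdyka. On gradients of functions definable in o-minimal structures. *Annales de l'Institut Fourier* 48, 1998.

[14] I. Safran and O. Shamir. Spurious local minima are common in two-layer ReLU neural networks. ICML, 2018. arXiv:1712.08968.

[15] I. Safran, G. Yehudai and O. Shamir. The effects of mild over-parameterization on the optimization landscape of shallow ReLU neural networks. COLT, 2021.

[16] O. Shamir. Are ResNets provably better than linear predictors? NeurIPS, 2018.

[17] L. Venturi, A. S. Bandeira and J. Bruna. Spurious valleys in one-hidden-layer neural network optimization landscapes. *JMLR* 20, 2019.

[18] L. Wang, B. Shen, N. Zhao and Z. Zhang. Is the skip connection provable to reform the neural network loss landscape? IJCAI, 2020. arXiv:2006.05939.

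[19] C. Yun, S. Sra and A. Jadbabaie. Are deep ResNets provably better than linear predictors? NeurIPS, 2019.

[20] M. Zhou, R. Ge and C. Jin. A local convergence theory for mildly over-parameterized two-layer neural network. COLT, 2021. arXiv:2102.02410.

[21] J. P. Zimmermann, M. Grillo, A. Balakin and G. Loho. Removing spurious minima for planar features by skip connections. arXiv:2610.01728, 2026.
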